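# A sharp stability estimate for the bilinear elliptic state equation and error estimates for large control bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study optimal control problems in which the control is the coefficient $q\ge0$ in the Dirichlet problem for $-\Delta u+qu=f$. We prove that the solution operator from $L^\infty$ to $L^1$ depends stably on the single state belonging to $f=1$. The dependence is Lipschitz in $W^{1,1}$ and Hölder in $L^p$ with the sharp exponent $p/(p+1)$, uniformly over all coefficients and all open subsets of a bounded domain. For Lipschitz state costs and a control cost of volume type in two and three dimensions, we deduce that the global optimal value under the constraint $0\le q\le b$ tends to that of a shape optimization problem at the sharp rate $b^{-1/2}$. On rectangular domains, the variational discretization with linear elements changes this value by $O(h^2|\ln h|^3\sqrt b)$, provided $h^2|\ln h|^3b$ is small.

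## 1. Introduction

The subject of this paper is the behaviour of a bilinear control problem, and of its finite element discretization, for large upper bounds $b$. The model case is

$$
\text{Minimize }\ \frac12\int_\Omega(u-u_d)^2dx+\frac{\beta}{b^2}\int_\Omega(q-b)^2dx \tag{P}
$$

subject to $-\Delta u+qu=f$ in $\Omega$, $u=0$ on $\partial\Omega$, and $0\le q\le b$. Here $\beta\ge0$, and $f,u_d$ are bounded functions of arbitrary sign.

Where $q=b$ is large, the state nearly vanishes, and the second term measures the volume of the remaining region. Thus (P) is a density formulation of topology optimization, with the formal limit

$$
\text{Minimize }\ \frac12\int_\Omega(u_A-u_d)^2dx+\beta|A|,\qquad -\Delta u_A=f\text{ in }A,\quad u_A\in H_0^1(A),
$$

over all open sets $A\subset\Omega$. This problem may have no solution, and minimizing sequences may develop cracks and arbitrarily fine perforations.

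For fixed bounds, Kröner and Vexler [17] proved error estimates for local solutions of bilinear control problems; see [9, 19] for later work and [15] for coefficient identification. The estimates in [17] require a second-order sufficient condition, and their constants grow with the size of the coefficient. For shape and topology optimization, convergence without rates is shown in [4, 10, 20]. Rates are known for regular parametrized shapes under second-order conditions [16], and for the penalized eigenvalues of a fixed regular set [3].

The qualitative theory of the limit problem rests on a theorem of Šverák and of Dal Maso and Garroni [13, Theorem 3.2.5], [11]: if the states for $f=1$, called torsion functions, converge, then the states for all sources converge. Quantitative versions exist for nested sets [5], and resolvent estimates relative to a ball are proved in [1]. Our main purpose is to give the sharp quantitative form of this theorem for arbitrary pairs of sets and coefficients, and to derive error estimates from it.

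Let $\|\cdot\|_*$ denote the operator norm from $L^\infty$ to $L^1$. We prove the following.

- **Stability** (Theorem 5.1). Any two solution operators $S,\tilde S$ with torsion functions $w,\tilde w$ satisfy
$$\|S-\tilde S\|_*\le C\|w-\tilde w\|_{W^{1,1}},\qquad \|S-\tilde S\|_*\le C\|w-\tilde w\|_{L^p}^{p/(p+1)},$$
where $C$ depends only on $\Omega$. The exponent is sharp for every $p\in[1,\infty]$.
- **Order $b^{-1/2}$** for the difference of the optimal values of (P) and of the shape problem (Theorem 5.3). This order is sharp.
- **Order $h^2|\ln h|^3\sqrt b$** for the error in the optimal value of (P) under variational discretization (Theorem 5.4). Here $\Omega$ is a rectangular box, the mesh is quasi-uniform, and $h^2|\ln h|^3b$ is small. For an individual control the discretization error can be as large as $h^2b/\ln^2b$.

The error estimates concern global optimal values and attainable states, and also cover compliance and truncated eigenvalue costs. They need neither second-order conditions nor existence or regularity of optimal shapes. We are not aware of earlier published estimates of this kind.

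Section 2 formulates the problems and Section 3 their discretization. Section 4 contains auxiliary estimates and Section 5 the main results. Section 6 gives the lower bounds. Two technical proofs are postponed to the Appendix.

## 2. Optimal Control Problem

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be bounded and open. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$, and $\|\cdot\|_p$, $\|\cdot\|_{m,p}$ for the norms of $L^p$, $W^{m,p}$. The mean of $z$ over $B$ is $\langle z\rangle_B$. For a linear operator $S$ we set

$$\|S\|_*=\sup\{|(Sf,g)|:\ \|f\|_\infty,\|g\|_\infty\le1\}.$$

Throughout,

$$b\ge1,\qquad r=b^{-1/2},\qquad Q_{ad}=\{q\in L^\infty(\Omega):0\le q\le b\}.$$

Constants $C,c>0$ never depend on $b$, on the mesh size, or on the coefficients and subsets under consideration.

For open $A\subset\Omega$ and $0\le q\in L^\infty(\Omega)$, let $S(A,q)f\in H^1_0(A)$ be the solution of

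$$(\nabla u,\nabla\varphi)+(qu,\varphi)=(f,\varphi)\qquad\forall\varphi\in H_0^1(A),$$

extended by zero. We abbreviate $S(q)=S(\Omega,q)$ and $S_A=S(A,0)$. The *torsion function* of $S$ is $w=S1$. We recall two known results; the first follows from the maximum principle.

**Proposition 2.1.** *The operator $S=S(A,q)$ is symmetric, preserves positivity, and satisfies $\|Sf\|_\infty\le C\|f\|$. Moreover,*

$$|Sf|\le\|f\|_\infty w,\qquad \Delta w\ge-1\ \text{ in }\mathbb R^d,\qquad (q,w)\le|\Omega|. \tag{2.1}$$

*If $S'=S(A',q')$ with $A'\subset A$ and $q'\ge q$, then $S-S'$ preserves positivity, and hence*

$$\|S-S'\|_*=\|S1-S'1\|_1. \tag{2.2}$$

**Proposition 2.2** ([12], see also [6]). *For every $S(A,q)$ there are open sets $A_n\subset A$ such that $S_{A_n}\to S(A,q)$ in $\mathcal L(L^2)$, and therefore in $\|\cdot\|_*$.*

Let $\mathcal S$ be the closure of the set of all $S(A,q)$ with respect to $\|\cdot\|_*$. By [12], it contains the solution operators of all relaxed Dirichlet problems in $\Omega$.

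**Assumption 2.3.** The state cost $F$ is defined on the symmetric positive semidefinite operators in $\mathcal L(L^2(\Omega),L^\infty(\Omega))$. On bounded subsets of this space it is Lipschitz continuous with respect to $\|\cdot\|_*$. The function $\Psi:[0,1]\to[0,1]$ is Lipschitz continuous and nonincreasing, with $\Psi(0)=1$ and $\Psi(1)=0$.

With $m(q)=\int_\Omega\Psi(q/b)\,dx$ and $\beta\ge0$, the optimal values of the control problem and of the shape problem are

$$j_b=\inf_{q\in Q_{ad}}\big(F(S(q))+\beta m(q)\big),\qquad j_*=\inf_{A\subset\Omega\text{ open}}\big(F(S_A)+\beta|A|\big).$$

**Remark 2.4.** Problem (P) corresponds to $F(S)=\frac12\|Sf-u_d\|^2$ and $\Psi(t)=(1-t)^2$. The compliance $(Sf,f)$ with bounded $f$ is admissible too, as are linear combinations over several sources.

For eigenvalue costs, let $\sigma_n=1/\lambda_n$ be the $n$th eigenvalue of $S$. On the span of the first $n$ eigenfunctions we have $\|f\|_\infty\le C\|f\|/\sigma_n$. The max-min principle gives $\tilde\sigma_n\ge\sigma_n-C\sigma_n^{-2}\|S-\tilde S\|_*$. Hence $\sigma_n^3$ is Lipschitz continuous, and so is $\min\{\lambda_n,\Lambda\}$ for every fixed $\Lambda$.

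## 3. Discretization

We put $\ell_h=1+|\ln h|$ and $\varepsilon=h^2\ell_h^2$. The next assumption is in force in this section, in Sections 4.2 and 5.3, in Example 6.3 and in the Appendix.

**Assumption 3.1.** $\Omega$ is a rectangular box, $\{\mathcal T_h\}$ is a quasi-uniform family of conforming simplicial meshes, and

$$h^2\ell_h^3\,b\le\kappa,$$

where $\kappa>0$ is sufficiently small, depending only on $\Omega$ and the mesh constants.

Let $V_h\subset H_0^1(\Omega)$ be the space of continuous cellwise linear functions, with nodal interpolation $I_h$. We define $S_h(q)f\in V_h$ as the solution of

$$(\nabla u_h,\nabla\varphi_h)+(qu_h,\varphi_h)=(f,\varphi_h)\qquad\forall\varphi_h\in V_h.$$

As in [14] and [17, Remark 5.19], the control is not discretized explicitly:

$$j_{b,h}=\inf_{q\in Q_{ad}}\big(F(S_h(q))+\beta m(q)\big).$$

Reflection across the faces of $\Omega$ produces a mesh of a torus $\mathbb T$, to which we extend controls evenly. Functions on $\mathbb T$ are identified with periodic functions. On $\mathbb T$ let

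$$L=1-\Delta,\qquad a_q(u,v)=(\nabla u,\nabla v)+((1+q)u,v),\qquad T(q)=(L+q)^{-1}.$$

Let $T_h(q)$ be the periodic Galerkin approximation of $T(q)$, and let $R_h$ be the Ritz projection for $a_0$. On odd functions, $T(q)$ and $T_h(q)$ coincide with $S(q+1)$ and $S_h(q+1)$.

We use the interior estimates of Schatz and Wahlbin [21, Corollary 5.1], [22, Theorem 1.2]. Let $B=B_s(x)$, with $s$ bounded and $s/h$ sufficiently large. If $z_h$ is a finite element function and $a_0(z-z_h,\varphi_h)=0$ for all finite element functions $\varphi_h$ supported in $B$, then

$$|(z-z_h)(x)|\le C\ell_h\|z-I_hz\|_{L^\infty(B)}+Cs^{-d}\|z-z_h\|_{L^1(B)}, \tag{3.1}$$

$$|\nabla z_h(x)|\le C\|\nabla z\|_{L^\infty(B)}+Cs^{-1}\big(\|z\|_{L^\infty(B)}+\|z_h\|_{L^\infty(B)}\big). \tag{3.2}$$

**Lemma 3.2.** *Let $E=T(0)-T_h(0)$ and $k(x)=(r+|x|)^{-d}$, where $|x|$ is the distance to $0$ in $\mathbb T$. Then $\|E\lambda\|_p\le C\varepsilon\|\lambda\|_p$ for $p\in\{1,\infty\}$, and*

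$$|E\lambda(x)|\le C\varepsilon\big(\|\lambda\|_{L^\infty(B_r(x))}+(k*|\lambda|)(x)\big). \tag{3.3}$$

*Moreover, $\|S_h(q)g\|_\infty\le C\|g\|$ for all $q\in Q_{ad}$.*

*Proof.* The Calderón–Zygmund inequality gives $\|T(0)\lambda\|_{2,t}\le Ct\|\lambda\|_\infty$ for $t\ge2$. Choosing $t=\ell_h$ bounds the interpolation error in $L^\infty$ by $Ch^2\ell_h\|\lambda\|_\infty$. The case $p=\infty$ follows from (3.1) and the standard $L^2$ error estimate. The case $p=1$ follows by symmetry of $E$.

For (3.3), split $\lambda$ into its restriction to $B_r(x)$ and its restrictions $\lambda_s$ to the annuli $s\le|y-x|<2s$, $s=r,2r,\dots$. The first part is covered by the case $p=\infty$. On $B_{s/2}(x)$ we have $|\nabla^2T(0)\lambda_s|\le Cs^{-d}\|\lambda_s\|_1$. Hence (3.1) on $B_{s/4}(x)$ and the case $p=1$ give $|E\lambda_s(x)|\le C\varepsilon s^{-d}\|\lambda_s\|_1$. Summation proves (3.3).

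Finally, let $v=T_h(q)g$ and $e=E(g-qv)$. Then $v+e=T(q)(g+qe)$. Since $0\le T(q)q\le1$ and $\|Eg\|_\infty\le Ch^{2-d/2}\|g\|$, we get

$$\|v\|_\infty\le C\|g\|+2\|e\|_\infty\le C\|g\|+C\varepsilon b\|v\|_\infty.$$

The last term can be absorbed. We conclude with the identity $S_h(q)g=S_h(q+1)(g+S_h(q)g)$. ∎

## 4. Auxiliary estimates

### 4.1. Estimates for the quotient of two states

In this subsection $\mathbb T$ is any fixed flat torus. We need two published results.

The first is the monotonicity theorem of Caffarelli, Jerison and Kenig [8, Theorem 1.3 and Remark 1.5]. If $e_1,e_2\ge0$ are continuous on a unit ball and bounded by $M$, with $e_1e_2=0$ and $\Delta e_i\ge-1$, then on the concentric balls

$$\langle|\nabla e_1|^2\rangle_{B_s}\,\langle|\nabla e_2|^2\rangle_{B_s}\le C(M),\qquad 0<s\le\tfrac12. \tag{4.1}$$

The second is the trace inequality of Meyers and Ziemer [18], transferred to $\mathbb T$ by a partition of unity. If $G\ge0$ and $\int_{B_s}G\le Ms^{d-1}$ for all balls of radius $s\le1$, then

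$$\int_{\mathbb T}|z|\,G\le CM\|z\|_{1,1}\qquad\forall z\in C^1(\mathbb T). \tag{4.2}$$

For $0\le q\in L^\infty(\mathbb T)$ with $q\not\equiv0$, let $S(\mathbb T,q)=(-\Delta+q)^{-1}$. States with bounded sources belong to $W^{2,t}(\mathbb T)$ for all $t<\infty$. The torsion function satisfies $w\ge1/\|q\|_\infty$ and $\|\Delta w\|_1\le2|\mathbb T|$.

Individual states admit no gradient bound that is uniform in $q$. Their quotients do, with a weight.

**Lemma 4.1.** *Let $w=S(\mathbb T,q)1\le M$, $|f|\le1$, $u=S(\mathbb T,q)f$ and $\phi=u/w$. Then $|\phi|\le1$ and*

$$w|\nabla\phi|\le C(M),\qquad \int_{B_s}w|\nabla\phi|^2\le C(M)\,s^{d-1} \tag{4.3}$$

*for all balls of radius $s\le1$.*

*Proof.* The maximum principle gives $|\phi|\le1$. For $|\tau|\le1$, the function $e=u-\tau w$ solves $-\Delta e+qe=f-\tau$. By Kato's inequality, $\Delta e^\pm\ge-2$. Hence (4.1) applies to $e^+/2$ and $e^-/2$.

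First fix $x$ and take $\tau=\phi(x)$. Then $e\in C^1$, $e(x)=0$ and $\nabla e(x)=w(x)\nabla\phi(x)$. As $s\to0$, both means $\langle|\nabla e^\pm|^2\rangle_{B_s(x)}$ tend to $\frac12|\nabla e(x)|^2$. This proves the first estimate.

Now let $B$ have radius $s\le\frac12$, and take $\tau=\langle u\rangle_B/\langle w\rangle_B$. Then $e^+$ and $e^-$ have the same mean $\mu$ over $B$. Since $e^+e^-=0$, Poincaré's inequality and (4.1) give

$$\mu^2=-\big\langle(e^+-\mu)(e^--\mu)\big\rangle_B\le Cs^2\big(\langle|\nabla e^+|^2\rangle_B\langle|\nabla e^-|^2\rangle_B\big)^{1/2}\le Cs^2.$$

Thus $\langle|e|\rangle_B\le Cs$. With $\psi=e/w=\phi-\tau$ we compute

$$\Delta(e^2/w)=2w|\nabla\phi|^2+qw\psi^2+\psi^2-2\psi(f-\tau)\ge2w|\nabla\phi|^2-4.$$

We test with a cutoff function for $B$ that equals one on the concentric half ball $\frac12B$. Because $e^2/w\le2|e|$,

$$\int_{\frac12B}w|\nabla\phi|^2\le Cs^{-2}\int_B|e|+Cs^d\le Cs^{d-1}.$$

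Larger radii follow by covering. ∎

Bounding a gradient on a nodal set by a monotonicity formula, as in the first step, goes back to [2]; see [7] for its use in shape optimization.

The next lemma exploits the known convexity of the set of torsion functions, cf. [11].

**Lemma 4.2.** *Let $S_i=S(\mathbb T,q_i)$ have torsion functions $w_i$, $i=0,1$, and let $\delta=w_1-w_0$. For $t\in[0,1]$, $w_t=w_0+t\delta$ is the torsion function of $S_t=S(\mathbb T,q_t)$ for some $q_t$ lying pointwise between $q_0$ and $q_1$. With $\phi_t=S_tf/w_t$,*

$$\|S_1-S_0\|_*\le C\sup_{t\in[0,1],\,|f|\le1}\int_{\mathbb T}|\delta|\,\big(1+w_t|\nabla\phi_t|^2\big). \tag{4.4}$$

*Proof.* Take $q_t=((1-t)q_0w_0+tq_1w_1)/w_t$. Testing the equation for $w_t$ with $w_t\psi^2$ gives

$$\int|\nabla(w_t\psi)|^2+q_t(w_t\psi)^2=\int w_t^2|\nabla\psi|^2+w_t\psi^2.$$

Therefore

$$(S_tf,f)=\max_{\psi\in H^1(\mathbb T)}\int2fw_t\psi-w_t\psi^2-w_t^2|\nabla\psi|^2.$$

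The maximizer is $\phi_t$. It depends smoothly on $t$, since $w_t$ is bounded away from zero. Hence

$$\frac{d}{dt}(S_tf,f)=\int\delta\,\big(2f\phi_t-\phi_t^2-2w_t|\nabla\phi_t|^2\big).$$

Integration in $t$ and polarization yield (4.4). ∎

### 4.2. Estimates for the discrete state

We return to the setting of Section 3. A positive function $Z$ is called *slowly varying* if $|\nabla Z|\le CZ/r$. Its values on any ball of radius $2r$ are then comparable.

By Harnack's inequality and the interior gradient estimate, every $Z>0$ with $|\Delta Z|\le CbZ$ is slowly varying. If in addition $|z|\le Z$ and $|\Delta z|\le CbZ$, then $|\nabla z|\le CZ/r$.

For $q\in Q_{ad}$ this applies to $w=T(q)1$, because $(1+b)^{-1}\le w\le1$. It gives $|\nabla T(q)f|\le Cw/r$ for $|f|\le1$. Together with (4.3), we obtain $w|\nabla\phi|^2\le C|\nabla\phi|\le C/r$. Lemma 4.2 now yields

$$\|T(q)-T(\tilde q)\|_*\le C\sqrt b\,\|T(q)1-T(\tilde q)1\|_1\qquad\forall q,\tilde q\in Q_{ad}. \tag{4.5}$$

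The following relative error estimate replaces a discrete maximum principle.

**Lemma 4.3.** *Let $q\in Q_{ad}$, $w=T(q)1$ and $|g|\le1$. Then*

$$|T_h(q)g-T(q)g|\le\tfrac12w,\qquad |\nabla T_h(q)g|\le Cw/r.$$

The proof is given in the Appendix. In particular, $w_h=T_h(q)1$ is positive and slowly varying, and

$$w\le2w_h,\qquad |T_h(q)g|+r|\nabla T_h(q)g|\le Cw_h,\qquad\|qw_h\|_1\le|\mathbb T|. \tag{4.6}$$

The last bound follows by testing with $\varphi_h=1$.

Next we match continuous and discrete torsion functions by changing the control within $Q_{ad}$.

**Lemma 4.4.** *For every $q\in Q_{ad}$ there is $\tilde q\in Q_{ad}$ such that $y=T_h(q)1$ and $\tilde y=T(\tilde q)1$ satisfy*

$$y\le2\tilde y,\qquad \|\tilde y-y\|_1+b^{-1}\|(\tilde q-q)\tilde y\|_1\le C\varepsilon\ell_h. \tag{4.7}$$

*The same holds, for another $\tilde q\in Q_{ad}$, with $y=T(q)1$ and $\tilde y=T_h(\tilde q)1$.*

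This is also proved in the Appendix. We close the section with a discrete counterpart of (4.5).

**Lemma 4.5.** *Let $q,\tilde q\in Q_{ad}$, $w_h=T_h(q)1$ and $w=T(\tilde q)1$. If $w_h\le2w$, then*

$$\|T(\tilde q)-T_h(q)\|_*\le C\sqrt b\,\big(\varepsilon+\|w-w_h\|_1\big).$$

*Proof.* Let $|f|,|g|\le1$, $u=T(\tilde q)f$, $\phi=u/w$, $v=T_h(q)g$ and $\delta=w-w_h$. We have $w\Delta\phi=\phi-f-2\nabla w\cdot\nabla\phi$. Thus (4.3) and (4.6) imply

$$|\nabla\phi|+r|\Delta\phi|\le C/w,\qquad |v|+w_h+r|\nabla v|+r|\nabla w_h|\le Cw. \tag{4.8}$$

As in Tartar's method of oscillating test functions, we cross-test the equations so that the coefficient cancels. Define

$$\mathcal B(y)=\int\nabla\phi\cdot(y\nabla v-v\nabla y).$$

This equals $a_{q}(v,\phi y)-a_{q}(y,\phi v)$, and likewise with $\tilde q$ in place of $q$. The version with $\tilde q$ gives $\mathcal B(w)=(f,v)-(\phi,v)$.

For every $z\in H^1(\mathbb T)$ we have $a_q(v,z)=(g,z)+(g-qv,R_hz-z)$, and similarly for $w_h$. With $z_1=\phi w_h$ and $z_2=\phi v$, the version with $q$ gives

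$$\mathcal B(w_h)=(g,\phi w_h)-(\phi,v)+\varrho,$$

$$\varrho=(g-qv,R_hz_1-z_1)-(1-qw_h,R_hz_2-z_2).$$

Subtracting, we find

$$(f,v)-(g,u)=\mathcal B(\delta)-(g\phi,\delta)+\varrho. \tag{4.9}$$

Integration by parts and (4.8) show that

$$|\mathcal B(\delta)|=\Big|\int\delta\,(2\nabla\phi\cdot\nabla v+v\Delta\phi)\Big|\le C\|\delta\|_1/r.$$

It remains to bound $\varrho$. By (4.8) and the local Calderón–Zygmund inequality, $\|w\nabla^2\phi\|_{L^t(B_r)}\le Ct\,r^{d/t-1}$ for $t\ge2$. Since $v$ and $w_h$ are affine on each cell $K$, it follows that $\|\nabla^2z_i\|_{L^t(K)}\le Ct/r$. With $t=\ell_h$ we get

$$\|z_i-I_hz_i\|_\infty+h\|z_i-I_hz_i\|_{1,\infty}\le Ch^2\ell_h/r.$$

Now (3.1) and the Aubin–Nitsche estimate give $\|z_i-R_hz_i\|_\infty\le C\varepsilon/r$. By (4.6), $g-qv$ and $1-qw_h$ are bounded in $L^1$. Hence $|\varrho|\le C\varepsilon/r$, and (4.9) proves the assertion. ∎

## 5. Error estimates

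### 5.1. Stability with respect to the torsion function

**Theorem 5.1.** *There is a constant $C$, depending only on $d$ and $\operatorname{diam}\Omega$, such that all $S,\tilde S\in\mathcal S$ with torsion functions $w,\tilde w$ satisfy*

$$\|S-\tilde S\|_*\le C\|w-\tilde w\|_{1,1}, \tag{5.1}$$

$$\|S-\tilde S\|_*\le C\|w-\tilde w\|_p^{p/(p+1)},\qquad1\le p\le\infty. \tag{5.2}$$

*For $p=\infty$ the exponent is $1$.*

*Proof.* Choose a torus $\mathbb T$ whose period cell contains $\bar\Omega$ in its interior. Let $\rho_s$ be the normalized characteristic function of $B_s(0)$, $s\le1$. By Newton's theorem, $\rho_s$ minus the Dirac mass is the Laplacian of a function supported in $\bar B_s(0)$ whose $W^{1,1}$ norm is at most $Cs$. Therefore

$$\|z-\rho_s*z\|_{1,1}\le Cs\,|\Delta z|(\mathbb T) \tag{5.3}$$

whenever $\Delta z$ is a finite measure.

We first treat two operators of the form $S(\mathbb T,q)$ with torsion functions bounded by $M$. Let $\delta$ and $G=1+w_t|\nabla\phi_t|^2$ be as in (4.4). By Lemma 4.1, $G$ satisfies the hypothesis of (4.2). This proves (5.1).

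Lemma 4.1 also gives $\|\rho_s*G\|_1\le C$ and $\|\rho_s*G\|_\infty\le C/s$. Hence $\|\rho_s*G\|_{p'}\le Cs^{-1/p}$ for the conjugate exponent $p'$. Using (4.2), (5.3) and $\|\Delta\delta\|_1\le4|\mathbb T|$, we obtain

$$\int|\delta|G\le\int|\delta|\,(\rho_s*G)+\int|\delta-\rho_s*\delta|\,G\le C\big(s^{-1/p}\|\delta\|_p+s\big).$$

The choice $s=\min\{1,\|\delta\|_p^{p/(p+1)}\}$ proves (5.2), with a constant independent of $p$.

Next, every $S\in\mathcal S$ is a $\|\cdot\|_*$-limit of operators $S(\mathbb T,q_n)$. It suffices to check this for $S=S(A,q)$. Exhaust $A$ by smooth open sets $A_i\Subset A$. Then $S(A_i,q)1\to S1$ in $L^2$ as $i\to\infty$, and $S(\mathbb T,q+n\mathbf 1_{\mathbb T\setminus A_i})1\to S(A_i,q)1$ in $L^2$ as $n\to\infty$. Both pairs of operators are ordered, so they converge in $\|\cdot\|_*$ as in (2.2).

The approximating torsion functions $w_n$ converge in $L^1$ and satisfy $\Delta w_n\ge-1$. The mean value inequality gives $\|w_n\|_\infty\le C(1+\|w_n\|_1)$, so for large $n$ the bound $M$ depends only on $d$ and $\operatorname{diam}\Omega$. They also converge in $L^p$ for $p<\infty$ and, by (5.3), in $W^{1,1}$. We may therefore pass to the limit in (5.1) and (5.2). Letting $p\to\infty$ gives the remaining case. ∎

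**Remark 5.2.** The proof is valid in every dimension $d\ge2$.

The case $p=2$ is an error estimate for parameter estimation. Suppose the torsion function of an unknown $S^\dagger\in\mathcal S$ is observed with an $L^2$ error at most $\delta$. Then every $q\ge0$ that fits the data up to $2\delta$ satisfies $\|S(q)-S^\dagger\|_*\le C\delta^{2/3}$. One measurement thus predicts the states for all bounded sources, without any a priori upper bound or smoothness of the coefficient.

### 5.2. The error due to the upper bound

**Theorem 5.3.** *Let Assumption 2.3 hold.*

*(i) For every open $A\subset\Omega$ there is $q\in Q_{ad}$ with $m(q)\le|A|$ and $\|S(q)-S_A\|_*\le Cb^{-1/2}$.*

*(ii) For every $q\in Q_{ad}$ there is an open $A\subset\Omega$ with $|A|\le m(q)+Cb^{-1/2}$ and $\|S(q)-S_A\|_*\le Cb^{-1/2}$.*

*Consequently, $|j_b-j_*|\le Cb^{-1/2}$.*

The obvious control $b\mathbf 1_{\Omega\setminus A}$ does not work in (i), since it ignores cracks of measure zero.

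*Proof.* (i) Let $w=S_A1$, and let $W\in H_0^1(\Omega)$ solve $-\Delta W+bW=1+bw$. Then $W>0$ in $\Omega$, and $W\ge w$ because $-\Delta w\le1$. Hence

$$q=b\,(1-w/W) \tag{5.4}$$

belongs to $Q_{ad}$, and $W=S(q)1$. Outside $A$ we have $q=b$, so $m(q)\le|A|$. By (2.1),

$$\|W-w\|_1=b^{-1}(q,W)\le|\Omega|/b. \tag{5.5}$$

Now apply (5.2) with $p=1$.

(ii) Let $w=S(q)1$ and $A'=\{w>r\}$. The function $(w-r)^+\in H_0^1(A')$ is a subsolution of $-\Delta z+qz=1$ in $A'$. Thus $S(A',q)1\ge w-r$, and (2.2) gives $\|S(q)-S(A',q)\|_*\le r|\Omega|$. Since $1\le\Psi(t)+Ct$, we have

$$|A'|\le m(q)+\frac Cb\int_{A'}q\le m(q)+\frac{C}{br}(q,w)\le m(q)+Cr.$$

Proposition 2.2 provides a suitable $A\subset A'$.

Applying (i) and (ii) to minimizing sequences gives the estimate for $j_b-j_*$. ∎

### 5.3. The discretization error

**Theorem 5.4.** *Let Assumptions 2.3 and 3.1 hold, and set $\eta=h^2\ell_h^3\sqrt b$. For every $q\in Q_{ad}$ there are $q',q''\in Q_{ad}$ with*

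$$\|S(q')-S_h(q)\|_*+\|S_h(q'')-S(q)\|_*\le C\eta,\qquad \max\{m(q'),m(q'')\}\le m(q)+C\eta.$$

*Consequently,*

$$|j_{b,h}-j_b|\le Ch^2\ell_h^3\sqrt b,\qquad |j_{b,h}-j_*|\le Cb^{-1/2}.$$

*Proof.* We first work on $\mathbb T$. Let $\tilde q$ and $\tilde y=T(\tilde q)1$ be given by the first part of Lemma 4.4. Lemma 4.5 yields $\|T(\tilde q)-T_h(q)\|_*\le C\eta$.

To control the cost, set $q'=\max\{q,\tilde q\}$ on $\{\tilde y\le r\}$ and $q'=\tilde q$ elsewhere. For $|f|,|g|\le1$, (4.7) gives

$$\big|((T(\tilde q)-T(q'))f,g)\big|=\big|((q'-\tilde q)T(\tilde q)f,T(q')g)\big|\le\int(q'-\tilde q)\tilde y^2\le r\|(\tilde q-q)\tilde y\|_1\le C\eta.$$

Since $\Psi$ is nonincreasing and Lipschitz continuous,

$$m(q')-m(q)\le\frac Cb\int_{\{\tilde y>r\}}|\tilde q-q|\le\frac{C}{br}\|(\tilde q-q)\tilde y\|_1\le C\eta.$$

For $q''$, let $\tilde q$ and $\tilde y=T_h(\tilde q)1$ be given by the second part of Lemma 4.4. The first part, applied to $\tilde q$, and Lemma 4.5 provide $\hat q\in Q_{ad}$ with

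$$\|T(\hat q)-T_h(\tilde q)\|_*\le C\eta,\qquad\|T(\hat q)1-T(q)1\|_1\le C\varepsilon\ell_h.$$

By (4.5), $\|T_h(\tilde q)-T(q)\|_*\le C\eta$. We obtain $q''$ by raising $\tilde q$ on $\{\tilde y\le r\}$ as before. The two estimates above remain valid for $T_h$, because Lemma 4.3 gives

$$|T_h(q'')g|\le\tfrac32T(q'')1\le\tfrac32T(\tilde q)1\le3\tilde y,$$

and likewise $|T_h(\tilde q)f|\le3\tilde y$.

Restriction to odd functions proves the operator estimates for coefficients shifted by one. The shift is removed by the identity

$$S(q_1)-S_h(q_2)=(I+S(q_1))\big(S(q_1+1)-S_h(q_2+1)\big)(I+S_h(q_2)).$$

The outer factors are symmetric and uniformly bounded on $L^\infty$, by Proposition 2.1 and Lemma 3.2. The same results show that Assumption 2.3 applies to all operators involved, which gives the bound for $j_{b,h}-j_b$. The last assertion follows from Theorem 5.3 and $\eta\le\kappa b^{-1/2}$. ∎

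**Remark 5.5.** Theorem 5.4 does not cover cellwise constant or cellwise linear controls, nor general Tikhonov terms. We do not claim that the factor $\ell_h^3\sqrt b$ is optimal.

## 6. Examples

**Example 6.1 (The order $b^{-1/2}$ is sharp).** Let $\Omega=(-1,1)^d$, $f=\operatorname{sign}x_1$, $\beta=0$ and

$$F(S)=(S1,1)-2(Sf,f),\qquad A=\{x\in\Omega:x_1\ne0\}.$$

We claim that

$$D:=F(S(q))-F(S_A)\ge cr\qquad\forall q\in Q_{ad}. \tag{6.1}$$

In particular, $j_b-j_*\ge cb^{-1/2}$.

The function $u_0=S(0)f$ is odd in $x_1$. Hence $S_Af=u_0$, $S_A1=|u_0|$ and $F(S_A)=-(u_0,f)$. For $u=S(q)f$ and $w=S(q)1$, expanding the squares shows that

$$(u_0,f)-(u,f)=\|\nabla(u-u_0)\|^2+\int qu^2,$$

$$(w,1)-(u,f)\ge\|\nabla(w-|u|)\|^2+\int q(w-|u|)^2.$$

The left-hand sides add up to $D$. Therefore

$$\|\nabla(u-u_0)\|^2\le D,\qquad\int qw^2\le2D,\qquad\|w-|u_0|\|\le C\sqrt D.$$

Suppose $D=\theta r$ with $\theta\le1$. By Hopf's lemma, $\partial_1u_0\ge c$ on a ball $U$ centered at $0$. Testing the equation for $u$ with its truncation at $\pm r$ gives $\int_{\{|u|\le r\}}|\nabla u|^2\le r|\Omega|$. Since $|u|\le w$, it follows that $|U\cap\{w\le r\}|\le Cr$. Using $q\le b$, we obtain

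$$\int_Uqw\le\frac1r\int qw^2+\Big(b\,|U\cap\{w\le r\}|\int qw^2\Big)^{1/2}\le C\sqrt\theta.$$

On the other hand, fix $\zeta\in C_0^\infty(U)$ with $0\le\zeta\le1$ and $\zeta(0)=1$. Then

$$\int qw\zeta=\int(\zeta+w\Delta\zeta)\ge\int(\zeta+|u_0|\Delta\zeta)-C\sqrt\theta=2\int_{\{x_1=0\}}\zeta\,\partial_1u_0-C\sqrt\theta.$$

The last integral is a positive constant. Hence $\theta\ge c$, which proves (6.1).

**Example 6.2 (The exponents in (5.2) are sharp).** For the same set $A$, take $q$ from (5.4), with torsion function $W$. The difference $\delta=W-|u_0|\ge0$ solves $(b-\Delta)\delta=\nu$, where $\nu$ is the surface measure on $\{x_1=0\}$ with the bounded density $2\partial_1u_0$.

Comparison with $Cre^{-|x_1|/r}$ gives $\|\delta\|_\infty\le Cr$. Together with (5.5), this yields $\|\delta\|_p^{p/(p+1)}\le Cr$. However, (6.1) implies $\|S(q)-S_A\|_*\ge cr$. Letting $b\to\infty$ excludes any larger exponent.

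**Example 6.3 (The control has to be changed in Theorem 5.4).** Let $\Omega=(-1,1)^2$, let $b$ be large, and let $q=b\mathbf 1_{B_r(0)}$. Put $w=S(q)1$ and $w_h=S_h(q)1$.

We have $S(0)1=w+S(0)(qw)$ and $S(0)q\le C\ln b$. Hence $\sup_{B_r}w\ge c/\ln b$. Harnack's inequality then gives $\Delta w=bw-1\ge cb/\ln b$ on $B_r$. Testing with the bubble function of a cell $K\subset B_r$ shows that

$$\|\nabla(w-w_h)\|_{L^2(K)}\ge ch|K|^{1/2}b/\ln b.$$

Summing over these cells and using Galerkin orthogonality, we get

$$\|S(q)-S_h(q)\|_*\ge(w-w_h,1)\ge\|\nabla(w-w_h)\|^2\ge c\,h^2b/\ln^2b.$$

## 7. Appendix

*Proof of Lemma 4.3.* Let $u=T(q)g$, $v=T_h(q)g$ and $M=1+\sup|v|/w$. Fix $x$, and apply (3.2) to $v$ and to the solution in $H^1_0(B_r(x))$ of $Lz=g-qv$. The right-hand side is bounded by $CMbw(x)$ on this ball. As $x$ is arbitrary,

$$|\nabla v|\le CMw/r. \tag{7.1}$$

*Step 1: weighted estimates for a dual problem.* Fix $x$ again and define

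$$\gamma=r^{-d}\mathbf 1_{B_r(x)}\operatorname{sign}(v-u),\quad\bar\gamma=r^{-d}\mathbf 1_{B_r(x)}+r^2,\quad z=T(q)\gamma,\quad\Gamma=T(q)\bar\gamma.$$

Then $|z|\le\Gamma$ and $cr^2\bar\gamma\le T(b)\bar\gamma\le\Gamma\le2r^{-d}$. Hence $\Gamma$ and $\omega=\Gamma/w$ are slowly varying. Since $r^2\le2w(x)$,

$$\Lambda:=(\Gamma,1)=(\bar\gamma,w)\le Cw(x).$$

If $Z>0$, $(L+q)Z\ge0$ and $Z_0=\exp(1)\sup Z$, a direct computation gives

$$(L+q)\big(Z\ln(Z_0/Z)\big)\ge(1+q)Z+|\nabla Z|^2/Z.$$

For $Z=w$ we test this with $\Gamma$. For $Z=\Gamma$ and $Z=2\Gamma+z$ we test it with $w$. In each case the logarithm is at most $C\ell_h$. We obtain

$$\int(1+q)\Gamma w+\int\omega^{-1}\big(w^2|\nabla\omega|^2+|\nabla z|^2\big)\le C\ell_h\Lambda. \tag{7.2}$$

Moreover, $|\Delta z|\le(1+q)\Gamma+\bar\gamma\le Cb\Gamma$. Local $H^2$ estimates on balls of radius $r$ therefore give

$$\int\omega^{-1}|\nabla^2z|^2\le C\int\omega^{-1}\big(|\Delta z|^2+b|\nabla z|^2\big)\le Cb\ell_h\Lambda. \tag{7.3}$$

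*Step 2: a weighted energy estimate for $v$.* Put $\sigma=g-(1+q)v$. Then

$$|\sigma|\le M\big(1+(1+q)w\big)\le CMbw.$$

Let $\omega_h$ be the finite element function whose nodal values are the patch means of $\omega$, and let $\varphi_h=I_h(\omega_hv)$. Then $\omega_h$ is comparable to $\omega$, and

$$|\varphi_h|\le CM\Gamma,\qquad|\nabla\varphi_h-\omega_h\nabla v|\le CMw|\nabla\omega_h|.$$

We use $(\nabla v,\nabla\varphi_h)=(\sigma,\varphi_h)$, Young's inequality, the local $H^1$ stability of $\omega\mapsto\omega_h$, and (7.2). This gives the first of the estimates

$$\int\omega|\nabla v|^2\le CM^2\ell_h\Lambda,\qquad\int\omega\sigma^2\le CM^2b\ell_h\Lambda. \tag{7.4}$$

The second follows from (7.2) and the two bounds for $\sigma$.

*Step 3: duality.* With $\chi=z-I_hz$, estimates (7.3) and (7.4) give

$$(\gamma,v-u)=(\nabla v,\nabla\chi)-(\sigma,\chi)\le Ch\sqrt b\,\ell_hM\Lambda\le C\sqrt\kappa\,Mw(x).$$

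Averaging over $B_{\theta r}(x)$, $\theta\le1$, and using (7.1), we find

$$|(v-u)(x)|\le C\big(\theta+\theta^{-d}\sqrt\kappa\big)Mw(x).$$

Choose first $\theta$ and then $\kappa$ so small that the right-hand side is at most $Mw(x)/5$. Since $|u|\le w$, we get $M\le2+M/5$, that is, $M\le5/2$. Both assertions follow. ∎

*Proof of Lemma 4.4.* In both cases $y$ is positive and slowly varying. The function $\nu=qy$ satisfies $0\le\nu\le by$ and $\|\nu\|_1\le|\mathbb T|$. We spread a small fraction of $\nu$ over all scales above $r$, in order to create a margin that absorbs the error (3.3).

Let $s$ run through $2r,4r,\dots$, up to the first value exceeding $\operatorname{diam}\mathbb T$. Define

$$P_s=s^{-2}(L+s^{-2})^{-1},\qquad P=\sum_sP_s,\qquad N=\sum_s(r/s)^2P_s,\qquad t=\sum_s(r/s)^2\in[\tfrac14,\tfrac13].$$

Then $LP=b(tI-N)$. The kernel of $P_s$ is a periodized Bessel kernel. It is positive, has mass at most one, is at least $cs^{-d}$ for $|x|\le s$, and is at most $C|x|^{-d}$. Consequently,

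$$k*\nu\le CP\nu,\qquad N\nu\le\tfrac14P\nu,\qquad\|P\nu\|_1\le C\ell_h,$$

and every $z\ge0$ satisfies

$$Nz(x)\le\|z\|_{L^\infty(B_r(x))}+C(k*z)(x). \tag{7.5}$$

Let $\vartheta\ge1$ be a constant to be fixed below, and assume $\vartheta\kappa\le1$. Put $\mu=\vartheta\varepsilon b$, so that $\mu\ell_h\le1$, and set

$$\lambda=\nu-\vartheta\varepsilon LP\nu=(1-t\mu)\nu+\mu N\nu\ge0.$$

The function $by+k*\nu$ is slowly varying, and $k*k\le C\ell_hk$. Thus (7.5) gives

$$\lambda\le C(by+k*\nu),\qquad k*\lambda\le k*\nu+\mu N(k*\nu)\le C\,k*\nu.$$

By (3.3),

$$|E\nu|+|E\lambda|\le C_1\varepsilon(by+P\nu), \tag{7.6}$$

with $C_1\ge1$ independent of $\vartheta$. We fix $\vartheta=4C_1$.

Note that $E1=0$. In the first case $y=T_h(0)(1-\nu)$, and we define

$$\tilde y=T(0)(1-\lambda)=y+\vartheta\varepsilon P\nu-E\nu.$$

In the second case $y=T(0)(1-\nu)$, and we define

$$\tilde y=T_h(0)(1-\lambda)=y+\vartheta\varepsilon P\nu+E\lambda.$$

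In both cases (7.6) gives

$$b\tilde y\ge(1-\tfrac\mu4)\,by+\tfrac{3\mu}4P\nu\ge\lambda.$$

Hence $y\le2\tilde y$, and $\tilde q=\lambda/\tilde y$ takes values in $[0,b]$. It is even, because all operators used commute with the reflections. Thus $\tilde q\in Q_{ad}$, and $\tilde y$ equals $T(\tilde q)1$ or $T_h(\tilde q)1$, respectively.

Lemma 3.2 gives $\|\tilde y-y\|_1\le C\varepsilon\ell_h$. Finally,

$$(\tilde q-q)\tilde y=\lambda-\nu-q(\tilde y-y),\qquad\|\lambda-\nu\|_1\le C\varepsilon b.$$

This proves (4.7). ∎

## References

[1] M. Allen, D. Kriventsov, R. Neumayer, Quantitative resolvent and eigenfunction stability for the Faber–Krahn inequality, arXiv:2504.13053.

[2] H. W. Alt, L. A. Caffarelli, A. Friedman, Variational problems with two phases and their free boundaries, Trans. Amer. Math. Soc. 282 (1984).

[3] B. Bogosel, B. Velichkov, A multiphase shape optimization problem for eigenvalues: qualitative study and numerical results, SIAM J. Numer. Anal. 54 (2016).

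[4] B. Bourdin, D. Bucur, É. Oudet, Optimal partitions for eigenvalues, SIAM J. Sci. Comput. 31 (2009).

[5] D. Bucur, Uniform concentration-compactness for Sobolev spaces on variable domains, J. Differential Equations 162 (2000).

[6] D. Bucur, G. Buttazzo, Variational Methods in Shape Optimization Problems, Birkhäuser, 2005.

[7] D. Bucur, D. Mazzoleni, A. Pratelli, B. Velichkov, Lipschitz regularity of the eigenfunctions on optimal domains, Arch. Ration. Mech. Anal. 216 (2015).

[8] L. A. Caffarelli, D. Jerison, C. E. Kenig, Some new monotonicity theorems with applications to free boundary problems, Ann. of Math. 155 (2002).

[9] E. Casas, D. Wachsmuth, G. Wachsmuth, Second-order analysis and numerical approximation for bang-bang bilinear control problems, SIAM J. Control Optim. 56 (2018).

[10] D. Chenais, E. Zuazua, Finite-element approximation of 2D elliptic optimal design, J. Math. Pures Appl. 85 (2006).

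[11] G. Dal Maso, A. Garroni, New results on the asymptotic behavior of Dirichlet problems in perforated domains, Math. Models Methods Appl. Sci. 4 (1994).

[12] G. Dal Maso, U. Mosco, Wiener's criterion and Γ-convergence, Appl. Math. Optim. 15 (1987).

[13] A. Henrot, M. Pierre, Shape Variation and Optimization, European Mathematical Society, 2018.

[14] M. Hinze, A variational discretization concept in control constrained optimization: the linear-quadratic case, Comput. Optim. Appl. 30 (2005).

[15] B. Jin, X. Lu, Q. Quan, Z. Zhou, Convergence rate analysis of Galerkin approximation of inverse potential problem, arXiv:2203.04899.

[16] B. Kiniger, B. Vexler, A priori error estimates for finite element discretizations of a shape optimization problem, ESAIM Math. Model. Numer. Anal. 47 (2013).

[17] A. Kröner, B. Vexler, A priori error estimates for elliptic optimal control problems with a bilinear state equation, J. Comput. Appl. Math. 230 (2009).

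[18] N. G. Meyers, W. P. Ziemer, Integral inequalities of Poincaré and Wirtinger type for BV functions, Amer. J. Math. 99 (1977).

[19] E. Otárola, D. Quero, M. Sasso, Finite element error estimates for a bilinear optimal control problem with pointwise tracking governed by a semilinear elliptic PDE, arXiv:2609.31987.

[20] I. P. A. Papadopoulos, E. Süli, Numerical analysis of a topology optimization problem for Stokes flow, arXiv:2102.10408.

[21] A. H. Schatz, L. B. Wahlbin, Interior maximum norm estimates for finite element methods, Math. Comp. 31 (1977).

[22] A. H. Schatz, L. B. Wahlbin, Interior maximum-norm estimates for finite element methods, Part II, Math. Comp. 64 (1995).
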